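# CERTIFICATION WITHOUT REFUSAL: RELATIVE-ERROR APPROXIMATION OF $W_2$ IN POLYNOMIAL TIME FOR BOUNDED, WELL-CONDITIONED GAUSSIAN LOCATION MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional generative model separates two conditions when their output laws are at positive Wasserstein distance. For Gaussian mixtures this is hard to certify: moment bounds vanish on distinct outputs, and the distance can be superexponentially small in the number of components. We give a randomised procedure that, with high probability, returns a lower bound on $W_2$ within a factor $1-\varepsilon$ of the truth, with no additive error. It applies to two Gaussian location mixtures in $\mathbb R^d$, each having at most $k$ means in a ball of radius $R$ and its own shared covariance with spectrum in $[1,\kappa]$. It uses $\exp((\kappa R/\varepsilon)^C)(kd)^C$ real-number operations, where $C$ is absolute, however small the distance is. The proof combines a reverse heat inequality for $W_2$, a linearisation of $W_2$ that is uniform in $k$ and $d$, and a sampler that finds the region carrying the discrepancy even under arbitrarily strong cancellation. For arbitrary means and component-wise covariances with spectrum in $[1,\kappa]$, we obtain error $\varepsilon W_2+\delta$. For fixed $\kappa$ and $\varepsilon$, the cost is then quasi-polynomial in $k$, $d$, $1/\delta$ and the diameter of the means. The constants are not practical, and the Laplace kernel is not covered.

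## 1 INTRODUCTION

Generalisation bounds for conditional generative models (Pham, 2026) assume that the map $c\mapsto\mu_c$ from conditions to output laws satisfies

$$a\,d_{\mathcal C}(c,c')-b\le W_2(\mu_c,\mu_{c'})\le a'\,d_{\mathcal C}(c,c')+b'. \tag{1}$$

Anonymous (2027) asked when the lower bound can be certified from the parameters of a fitted location-scale mixture. Their procedure returns a bound or refuses. With a Gaussian kernel it refuses whenever the two outputs share their mean and covariance. Their attempt to estimate $W_2$ from samples was defeated by sampling noise already at $d=8$.

We show that, in their model class with a Gaussian kernel and finitely many components, refusal is unnecessary. The distance itself can be computed to any fixed relative accuracy in time polynomial in the dimension and the number of components.

Relative accuracy is the main difficulty. Distinct measures with $k$ atoms in $[-1,1]$ can share $2k-2$ moments, and their Gaussian convolutions are then at distance $k^{-\Omega(k)}$ (cf. Wu & Yang, 2020). An additive estimate says nothing about such a pair. The discrepancy may also sit in tails that polynomially many samples never reach. We use three ingredients.

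**(i) A nearly lossless heat certificate.** Smoothing two Gaussian mixtures for an inverse polylogarithmic time preserves almost all of their distance, above an inverse polynomial floor (Theorem 3). A nonlinear heat witness captures the smoothed distance, and a shallow random recursion evaluates it.

**(ii) Uniform linearisation.** For bounded shared-scale mixtures, $W_2$ is nearly a weighted $H^{-1}$ norm below a threshold that depends on neither $k$ nor $d$ (Theorem 4).

**(iii) A sampler unaffected by cancellation.** The Langevin generator maps the likelihood ratio to a function whose numerator lies in a translation-invariant space of polynomial dimension. The normalised sum of two independent Christoffel samples is a good proposal for every function in that space, under every slowly varying weight (Lemma 1).

**Contributions.**

- A polynomial-time randomised approximation scheme, with purely relative error, for $W_2$ between bounded, well-conditioned Gaussian location mixtures (Theorem 1).
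- A quasi-polynomial scheme with error $\varepsilon W_2+\delta$ for general well-conditioned Gaussian mixtures. Only $\log(1/\delta)$ enters the exponent (Theorem 2).
- A reverse heat inequality and a linearisation theorem in which the dimension does not appear.

## 2 RELATED WORK AND BACKGROUND

**Bounds for mixtures.** The moment bound of Gelbrich (1990) is a lower bound on $W_2$. The component-level distance of Chen et al. (2019) and Delon & Desolneux (2020) is an upper bound. Neither is within a constant factor of $W_2$ on mixtures. Bariletto et al. (2026) prove inverse bounds for the density distance, and Anonymous (2027) pass from density distance to transport through a heat-smoothed sign function. Our witness is a nonlinear counterpart of theirs.

**Computing distances in high dimension.** The estimator of Vacher et al. (2021) has constants that may be exponential in $d$. Beigi et al. (2025) attain the Knothe–Rosenblatt cost from a product source in polynomial time, which need not be the optimal cost. Relative-error schemes exist for total variation between product measures (Feng et al., 2023) and between mixtures of a constant number of them (Feng et al., 2026). We know of no earlier relative-error scheme for $W_2$ between Gaussian mixtures that is polynomial in $k$ and $d$.

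**Borrowed techniques.** Linearising $W_2$ is classical (Otto & Villani, 2000; Peyre, 2018), and Chen & Niles-Weed (2020) treat a fixed pair under growing Gaussian noise. We need uniformity over all pairs and dimensions. Control of scores by Hellinger distance goes back to Jiang & Zhang (2009), and our version uses the Maurey–Pisier rotation (Pisier, 1986). Our fixed-point iteration is a form of unbalanced Sinkhorn scaling (Chizat et al., 2018), evaluated locally as in sublinear matching algorithms (Nguyen & Onak, 2008). We also use Christoffel sampling (Cohen & Migliorati, 2017), the proximal sampler (Lee et al., 2021), and the truncation argument of Chatterjee & Diaconis (2018). Borwein & Erdélyi (2006) exploit translation invariance for related norm inequalities.

**Models.** We write $W=W_2(\mu,\nu)$ and let $p,q$ be the densities of $\mu,\nu$. The symbol $\gamma_\Sigma$ denotes $N(0,\Sigma)$ and its density, with $\gamma=\gamma_{\mathrm{Id}}$. The letter $C$ denotes absolute constants. Throughout, $\varepsilon,\delta\in(0,\tfrac12]$ and $R,D,\kappa\ge1$.

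**Assumption 1** (Bounded support, shared scale). $\mu=P*\gamma_\Sigma$ and $\nu=P'*\gamma_{\Sigma'}$, where $P,P'$ each have at most $k$ atoms, all in $B(0,R)$, and $\mathrm{Id}\preceq\Sigma,\Sigma'\preceq\kappa\,\mathrm{Id}$.

There is no lower bound on the weights or on the spacing of the atoms, and $\Sigma'$ may differ from $\Sigma$.

**Assumption 2** (General mixtures). $\mu=\sum_{i\in\mathcal I}w_iN_i$ and $\nu=\sum_{j\in\mathcal J}w_jN_j$, with positive weights and disjoint index sets of size at most $k$. Here $N_i=N(m_i,\Sigma_i)$ and $\mathrm{Id}\preceq\Sigma_i\preceq\kappa\,\mathrm{Id}$. For all $i,j\in\mathcal I\cup\mathcal J$,
$$D_{ij}:=|m_i-m_j|+\|\Sigma_i-\Sigma_j\|_F\le D.$$
We put $\ell=\log(2k\kappa D/(\varepsilon\delta))$.

**Cost model.** We count real-number operations. Arithmetic, comparisons, square roots, $\exp$, $\log$, the normal distribution function, and uniform or normal draws have unit cost. A symmetric eigendecomposition costs $d^C$.

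**Standard facts.**

- **(F1)** If $N$ is Gaussian with covariance at most $\sigma^2\mathrm{Id}$, then $W_2^2(\rho,N)\le2\sigma^2\mathrm{KL}(\rho\|N)$ (Talagrand, 1996). Put $Q_cg(x)=\inf_y[g(y)+c|x-y|^2]$. The dual form is $-t\log\int e^{-g/t}dN\ge\int Q_{t/(2\sigma^2)}g\,dN$ for bounded $g$ and $t>0$ (Bobkov & Götze, 1999).
- **(F2)** Let $T_\rho$ multiply the $n$-th Hermite component by $\rho^n$. Then $\|T_\rho g\|_{L^s(\gamma)}\le\|g\|_{L^2(\gamma)}$ if $s\ge2$ and $\rho^2\le1/(s-1)$ (Nelson's theorem; Bakry et al., 2014, §5.2). Hence, for $L\ge1$, a Gaussian polynomial of degree at most two exceeds $CL$ times its $L^2$ norm with probability at most $e^{-L}$.
- **(F3)** If $P$ is supported in $B(0,R)$, then $P*\gamma$ has Poincaré constant at most $e^{4R^2}$ (Bardet et al., 2018).
- **(F4)** Suppose $-\nabla^2\log p\succeq-K\,\mathrm{Id}$ with $K\ge 0$. Put $\mathcal L=-\Delta-\nabla\log p\cdot\nabla$, $P_t=e^{-t\mathcal L}$ and $c_t=(1+2Kt)/(4t)$. Then (Bakry et al., 2014, §4.7 and §5.6)
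$$|\nabla P_tg|^2\le2c_tP_t(g^2),\qquad P_tg(y)\le\log P_te^g(x)+c_t|x-y|^2.$$
- **(F5)** A curve $\mu_t$ solving the continuity equation with velocity $v_t$ has $W_2$-length at most $\int\|v_t\|_{L^2(\mu_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1). Take two such curves of densities, with locally Lipschitz velocities $v_t,v'_t$ of finite energy. For almost every $t$, $\frac{d}{dt}W_2^2=2\mathbb E\langle X-Y,v_t(X)-v'_t(Y)\rangle$ under the optimal coupling (Villani, 2009, Theorem 23.9).

## 3 METHOD

### 3.1 MAIN RESULTS

**Theorem 1** (Relative-error certificate). *Under Assumption 1, a randomised algorithm uses at most $\exp((\kappa R/\varepsilon)^C)(kd)^C$ operations and returns $\widehat W$ such that, with probability at least $9/10$,*
$$(1-\varepsilon)\,W_2(\mu,\nu)\le\widehat W\le W_2(\mu,\nu).$$

**Theorem 2** (General mixtures). *Under Assumption 2, a randomised algorithm uses at most $d^C\exp((\kappa\ell/\varepsilon)^C)$ operations and returns $\widehat W$ such that, with probability at least $99/100$,*
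$$(1-\varepsilon)\,W_2(\mu,\nu)-\delta\le\widehat W\le W_2(\mu,\nu).$$

If the means lie in $B(0,R)$, one may take $D=2R+\kappa\sqrt d$. The cost in Theorem 2 is therefore quasi-polynomial in $kdR/\delta$ for fixed $\kappa$ and $\varepsilon$.

The median of repeated runs has exponentially small failure probability. Applying Theorem 1 to every pair of conditions gives the following.

**Corollary 1** (Optimal embedding constants). *Let $\mathcal C$ have $N\ge2$ points, and let every pair $\mu_c,\mu_{c'}$ satisfy Assumption 1. With probability at least $9/10$, $O(N^2\log N)$ runs determine the optimal $a$ and $a'$ in (1), for $b=b'=0$, to within a factor $1-\varepsilon$.*

### 3.2 A NONLINEAR HEAT CERTIFICATE

Let $H$ denote convolution with $\gamma_{\eta\mathrm{Id}}$. For bounded $u$, Cauchy–Schwarz gives

$$He^{u}(x)\,He^{-u}(y)\ge\Big(\int\sqrt{\gamma_{\eta\mathrm{Id}}(z-x)\gamma_{\eta\mathrm{Id}}(z-y)}\,dz\Big)^2=e^{-|x-y|^2/(4\eta)}. \tag{2}$$

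So every such $u$ certifies
$$W^2\ge-4\eta\Big(\int\log He^u\,d\mu+\int\log He^{-u}\,d\nu\Big).$$
Appendix B shows that a labelled version of this certificate nearly reaches $W_2(H\mu,H\nu)$ and can be optimised. The next theorem controls what the smoothing loses.

**Theorem 3** (Reverse heat inequality). *Under Assumption 2, if $0\le\eta\le\varepsilon(\kappa\ell)^{-C}$, then*
$$W_2(\mu*\gamma_{\eta\mathrm{Id}},\nu*\gamma_{\eta\mathrm{Id}})\ge(1-\varepsilon)W_2(\mu,\nu)-\delta.$$

*Proof idea.* The decay rate of $W_2$ is governed by the difference of the scores. Analyticity along random ellipses bounds that difference in terms of $W_2$ and a Hellinger-type distance. The latter is bounded by $W_2$ at a slightly earlier time. Fast decay would then force impossibly large distances in the past. Appendix A gives the proof.

### 3.3 ARBITRARILY SMALL DISTANCES

Let $\mathcal L$ be the operator of (F4), and put
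$$f=q/p-1,\qquad S^2=\langle f,\mathcal L^{-1}f\rangle_{L^2(\mu)}.$$
From now on, $\Gamma$ denotes quantities at most $\exp((2\kappa R)^C)$.

**Theorem 4** (Uniform linearisation). *There is $\Gamma_0\in[1,\exp((2\kappa R)^C)]$ with the following property. Under Assumption 1, if $W\le1/\Gamma_0$, then $\|\Sigma-\Sigma'\|_{\mathrm{op}}\le1/(2\kappa)$ and*
$$|S-W|\le\Gamma_0W^{11/10}.$$

**Theorem 5** (Estimating the linearised distance). *Suppose that Assumption 1 holds and $\|\Sigma-\Sigma'\|_{\mathrm{op}}\le1/(2\kappa)$. With $\Gamma(kd/\varepsilon)^C$ operations one can compute $\widehat S$ such that $|\widehat S-S|\le\varepsilon S$ with probability at least $99/100$.*

The proofs are in Appendices C and D. Theorem 5 rests on the following lemma.

Let $\Theta\subset B(0,\rho)$ be finite and nonempty. Let $V$ be the span of the functions $x^\alpha e^{\langle\vartheta,x\rangle}$ with $|\alpha|\le2$ and $\vartheta\in\Theta$, and let $n=\dim V$. Take an orthonormal basis $e_1,\dots,e_n$ of $V'=\{g(\cdot/\sqrt2):g\in V\}$ in $L^2(\gamma)$, and put $K=\sum_je_j^2>0$.

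**Lemma 1** (Two Christoffel samples suffice). *Let $\omega>0$ have at most exponential growth. Suppose that $\mathbb E[(\omega(x+G)/\omega(x))^{\pm1}]\le b$ for every $x$ and both signs, where $G\sim\gamma$. Let $0\ne g\in V$ and $Z=\int g^2\omega\,d\gamma$.*

*(a) We have $\int|\nabla g|^2\omega\,d\gamma\le2b^2d(\rho+n)^2Z$.*

*(b) Let $\mathbb Q$ have density $Z^{-1}(g^2\omega)((x+y)/\sqrt2)$ with respect to $\gamma\otimes\gamma$, and let $\mathbb P=(K\gamma/n)^{\otimes2}$. For every $t\ge1$,*
$$\mathbb Q\big(d\mathbb Q/d\mathbb P>n^2t^3\big)\le3b^2/t.$$

The proposal $\mathbb P$ depends on neither $g$ nor $\omega$, and the bounds do not involve the coefficients of $g$. This is why the running time does not depend on $W$.

### 3.4 WHICH CERTIFICATE TO USE

**Algorithm 1** (Certifying $W_2$ under Assumption 1).

1. Compute the Bures distance $\mathfrak B=W_2(\gamma_\Sigma,\gamma_{\Sigma'})$. If $\mathfrak B\ge4R/\varepsilon$, **return** $\mathfrak B-2R$.
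2. Put $w_0=(\varepsilon/\Gamma_0)^{10}$ and $\delta=\varepsilon w_0/12$. Replace $P$ and $P'$ by empirical measures of $k_0=\lceil\Gamma/\delta^2\rceil$ draws. Run Theorem 2 on the resulting mixtures, subtract $\delta$, and call the result $W'$.
3. If $W'\ge w_0/4$, **return** $W'$.
4. Otherwise run Theorem 5 on the original mixtures and **return** $\widehat S/(1+\varepsilon)^2$.

Appendix E shows that this algorithm, run with $\varepsilon/4$, proves Theorem 1.

## 4 LIMITATIONS

**The scheme is not practical.** The absolute constants are very large, and we report no experiments. The cost is exponential in a power of $\kappa R/\varepsilon$. We do not prove that this dependence is necessary.

**The guarantee is probabilistic and uses exact real arithmetic.** The number of operations in Theorem 1 does not depend on $W$. A finite-precision implementation would need more digits for nearly cancelling inputs, and we give no rounding analysis.

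**Purely relative error needs Assumption 1.** For component-wise covariances or widely spread means, Theorem 2 keeps the floor $\delta$. Neither theorem covers the Laplace kernel, which is the main example of Anonymous (2027).

## 5 CONCLUSION

For bounded, well-conditioned Gaussian location mixtures, output separation can be certified to any fixed relative accuracy in polynomial time. Distances above a fixed threshold are captured by a nonlinear heat witness. Smaller ones linearise uniformly, and translation invariance makes the linearised distance computable. We leave open whether the support bound can be removed at polynomial cost.

## A PROOF OF THEOREM 3 (REVERSE HEAT INEQUALITY)

Fix $L\ge\log(8k)$. In this appendix, $A$ denotes quantities at most $(C\kappa L)^C$, and $\zeta$ denotes quantities at most $(Ck\kappa DL)^Ce^{-L/C}$. Their values may change between occurrences.

For $|t|\le\frac12$, add $t\,\mathrm{Id}$ to every covariance and let $W(t)$ be the resulting distance. The spectra stay in $[\frac12,2\kappa]$ and the $D_{ij}$ are unchanged. The function $W(t)$ is nonincreasing, and it is Lipschitz by (F5). Also $W(t)\le D$, because
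$$W_2(N_i,N_j)\le|m_i-m_j|+\|\Sigma_i^{1/2}-\Sigma_j^{1/2}\|_F\le D_{ij}.$$
In Steps 1–3 we fix $t$ and suppress it.

**Step 1 (likelihood ratios).** Put $\bar p=(p+q)/2=\sum_i\bar w_iN_i$, $r=(p-q)/(p+q)$ and $\lambda_{ij}=\log(N_j/N_i)$. Norms are in $L^2(\bar p)$. Substituting $x=m_i+\Sigma_i^{1/2}z$ gives

$$\lambda_{ij}=-b_{ij}+\langle v,z\rangle+z^\top Mz-\operatorname{tr}M,\qquad |v|+\|M\|_F\le C\kappa D_{ij}. \tag{3}$$

Here $b_{ij}=\mathrm{KL}(N_i\|N_j)\ge D_{ij}^2/(C\kappa^3)$. This follows from the Gaussian formula for KL and the inequality $s-1-\log s\ge(s-1)^2/(2\max(1,s))$. Moreover $\|\nabla^2\lambda_{ij}\|_{\mathrm{op}}\le4D_{ij}$.

Fix one label, called $1$, and let $\Xi=\max_j|\nabla\lambda_{1j}|$. Since $\lambda_{1j}=\lambda_{ij}-\lambda_{i1}$, (3) gives $\|\Xi\|_{L^4(\bar p)}\le Ck\kappa D$. Differentiating $r$ gives $|\nabla r|\le2\Xi$.

**Step 2 (a Bernstein inequality).** We prove

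$$\|\nabla r\|\le A\|r\|+\zeta. \tag{4}$$

Draw a label $I\sim\bar w$ and independent $Z,Z'\sim\gamma$. Put
$$X_\theta=m_I+\Sigma_I^{1/2}(Z\cos\theta+Z'\sin\theta),\qquad\phi(\theta)=r(X_\theta).$$
For real $\theta$ we have $X_\theta\sim\bar p$. Given $I$, the velocity $\partial_\theta X_\theta$ is independent of $X_\theta$ and has covariance $\Sigma_I$. Thus
$$\mathbb E\phi^2=\|r\|^2,\qquad\mathbb E\phi'^2\ge\tfrac12\|\nabla r\|^2,\qquad\mathbb E\phi'^4\le(Ck\kappa D)^C.$$

By (3), $\lambda_{Ij}(X_\theta)+b_{Ij}$ is a combination of $\cos\theta$, $\sin\theta$, $\cos^2\theta$, $\sin^2\theta$ and $\sin\theta\cos\theta$. Its coefficients are Gaussian polynomials of degree at most two, with $L^2$ norm at most $C\kappa D_{Ij}$. By (F2), outside an event of probability $\zeta$, we have $\bar w_I\ge e^{-L}$ and these coefficients are at most $AD_{Ij}$ for every $j$. For complex $\theta$ with $|\operatorname{Im}\theta|\le\varrho\le1$, it follows that
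$$\operatorname{Re}\lambda_{Ij}\le-D_{Ij}^2/A+AD_{Ij},\qquad|\operatorname{Im}\lambda_{Ij}|\le AD_{Ij}\varrho.$$

Write $\phi=\sum_j\pm c_j/\sum_jc_j$ with $c_j=(\bar w_j/\bar w_I)e^{\lambda_{Ij}}$, so that $c_I=1$. For a suitable threshold $A_1\le(C\kappa L)^C$, the terms with $D_{Ij}\ge A_1$ have total modulus at most $2ke^{-L}\le\frac14$. Take $\varrho=1/(AA_1)$. Every other term has argument in $[-1,1]$, so $\operatorname{Re}c_j\ge|c_j|/2$. Hence $\phi$ is analytic in the strip and bounded there by $5$.

Its $m$-th Fourier coefficient is therefore at most $5e^{-\varrho|m|}$. Splitting Parseval's sum at $|m|=L/\varrho$ gives
$$\int_0^{2\pi}\phi'^2\le A\int_0^{2\pi}\phi^2+\zeta.$$
Take expectations, and use Cauchy–Schwarz on the exceptional event. This proves (4).

**Step 3 (scores).** Write $s_i,s_p,s_q,\bar s$ for the gradients of $\log N_i,\log p,\log q,\log\bar p$. Call $(i,x)$ *typical* if $\bar w_i\ge e^{-L}$ and, for every $j$,
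$$|\lambda_{ij}(x)+b_{ij}|\le A_0D_{ij},\qquad|\nabla\lambda_{ij}(x)|\le A_0D_{ij},$$
where $A_0=C\kappa L$. By (3) and (F2), a labelled draw from $p$ or $q$ is atypical with probability at most $\zeta$.

Let $(i,x)$ be typical and $|x'-x|\le1$. Then $|\nabla\lambda_{ij}(x')|\le AD_{ij}$. The posterior weights $\pi_j=\bar w_jN_j/\bar p$ satisfy
$$\pi_j(x')\le\exp(L-D_{ij}^2/A+AD_{ij}).$$
This is at most $e^{-L-D_{ij}}$ once $D_{ij}$ exceeds a threshold of size $(C\kappa L)^C$. Therefore $\sum_j\pi_j|\nabla\lambda_{ij}|^2\le A$ on $B(x,1)$. Now
$$\bar s=s_i+\sum_j\pi_j\nabla\lambda_{ij},\qquad\nabla\bar s=-\sum_j\pi_j\Sigma_j^{-1}+\operatorname{Cov}_{j\sim\pi}(\nabla\lambda_{ij}).$$
So $|\bar s(x)-s_i(x)|\le A$, and $\bar s$ is $A$-Lipschitz on $B(x,1)$.

Let $(j,y)$ also be typical, with $|x-y|>1$. Since $\lambda_{ij}=-\lambda_{ji}$ is quadratic,
$$b_{ij}+b_{ji}-2A_0D_{ij}\le\lambda_{ij}(y)-\lambda_{ij}(x)=\tfrac12\langle\nabla\lambda_{ij}(x)+\nabla\lambda_{ij}(y),y-x\rangle\le A_0D_{ij}|x-y|.$$
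Hence $D_{ij}\le A|x-y|$, and
$$|s_i(x)-s_j(y)|\le2|x-y|+|\nabla\lambda_{ij}(y)|\le A|x-y|.$$
We conclude that $|\bar s(x)-\bar s(y)|\le A|x-y|$ for any two typical points.

For typical $(i,x)$ with $i\in\mathcal I$, the same posterior estimate gives $|s_p-s_i|\le A$, so $|s_p-\bar s|\le A$. Also $s_p-\bar s=\nabla r/(1+r)$. Separating the cases $|r|\le\frac12$ and $|r|>\frac12$ gives $|s_p-\bar s|\le2|\nabla r|+A|r|$. The same holds for $q$.

At arbitrary points, $|s_p(x)-s_q(y)|\le2|x-y|+\Xi(x)+\Xi(y)$. Attach labels to an optimal coupling $(X,Y)$, and use this crude bound on the atypical event. Since $p,q\le2\bar p$, (4) gives

$$\big(\mathbb E|s_p(X)-s_q(Y)|^2\big)^{1/2}\le AW(t)+A\|r\|+\zeta. \tag{5}$$

**Step 4 (a delay inequality).** Let $h>0$ with $t-h\ge-\frac12$. Joint convexity of squared Hellinger distance and the Gaussian integral in (2) give
$$\|r\|^2\le\int(\sqrt p-\sqrt q)^2\le W(t-h)^2/(4h).$$
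The two heat flows have velocities $-s_p/2$ and $-s_q/2$. By (F5) and (5), for almost every such $t$,

$$-W'(t)\le Ah^{-1/2}W(t-h)+\zeta. \tag{6}$$

Fix these values of $A$ and $\zeta$, with $\zeta\ge De^{-L}$. Choose $h=(C\kappa L)^{-C}$ so small that
$$\frac1{2h}\ge\max\big(eAh^{-1/2}+1,\;L+2\big).$$
Put $\widetilde W=W+\zeta$, and let $t_*$ maximise $e^{t/h}\widetilde W(t)$ on $[-\frac12,0]$.

On $[-\frac12,-\frac12+h]$ this function is at most $e^{-L-1}(D+\zeta)<\zeta$. So $t_*>-\frac12+h$, and maximality gives $\widetilde W(t_*-h)\le e\widetilde W(t_*)$. By (6) and monotonicity, $-W'\le\widetilde W(t_*)/(2h)$ almost everywhere on $[t_*,\frac12]$. Thus
$$\widetilde W(t_*+s)\ge\Big(1-\frac s{2h}\Big)\widetilde W(t_*).$$
Since $e^{s/h}(1-s/(2h))>1$ for small $s>0$, maximality forces $t_*=0$. Hence $W(\eta)\ge(1-\varepsilon)W(0)-\zeta$ for $\eta\le\varepsilon h$. Finally, take $L=C\ell$ with $C$ large enough that $\zeta\le\delta$. ∎

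## B PROOF OF THEOREM 2 (GENERAL MIXTURES)

In this appendix, $A$ denotes quantities at most $(\kappa\ell/\varepsilon)^C$. There are $n\le2k$ labels, and a *pair* is an element of $\mathcal I\times\mathcal J$.

### B.1 The certificate

Let $\eta$ be the largest value allowed in Theorem 3, and put $N_i^\eta=HN_i$. Choose $L=C\ell$ so that $4k\sqrt\kappa e^{-L/2}\le\delta$. Set
$$\Lambda=4\sqrt{\kappa L},\quad c_{ij}=(W_2(N_i,N_j)+\Lambda)^2,\quad B=(2\Lambda/\varepsilon)^2,\quad s=4\eta,\quad\tau=4\kappa/\varepsilon,\quad\beta=s/\tau<1.$$
A pair is *near* if $c_{ij}\le B$, and *far* otherwise. Put $\bar c=\max c_{ij}$.

Let $\mathcal D\subset\mathbb R^{2n}$ be the polytope of $(a,\alpha)$ with $|a_i|\le\bar c$, $a_i-B\le\alpha_i\le a_i$, and $a_i+a_j\le c_{ij}$ for every pair. Let
$$\mathcal K_a=\{v\in\mathbb R^n:\ a_i-B\le v_i\le a_i\text{ for all }i,\ \ v_i+v_j\le0\text{ for near pairs}\}.$$
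For measurable $u:\mathbb R^d\to\mathcal K_a$, define
$$\phi_i=-s\log He^{-u_i/s},\qquad J(\alpha,u)=\sum_iw_i\int\big(\alpha_i+\tau-\tau e^{(\alpha_i-\phi_i)/\tau}\big)dN_i.$$
Put $F(a,\alpha)=\sup_uJ(\alpha,u)$ and $J^*=\sup_{\mathcal D}F$.

**Lemma 2** (Soundness and completeness). *We have $J^*\ge0$ and*
$$\frac{W_2(H\mu,H\nu)-\delta}{\sqrt{1+\varepsilon}}\le\sqrt{J^*}\le\frac{W+\delta}{1-\varepsilon}.$$

*Proof.* Let $N,N'$ be Gaussian with covariances at most $2\kappa\,\mathrm{Id}$. Let $\rho,\rho'$ be probability measures with $t\rho\le N$ and $t\rho'\le N'$. Both relative entropies are at most $\log(1/t)$, and $t\log(1/t)\le tL+e^{-L}$. So (F1) gives

$$\sqrt t\,|W_2(\rho,\rho')-W_2(N,N')|\le\sqrt t\,\Lambda+\delta/k. \tag{7}$$

*Upper bound.* The integrand of $J$ is at most $\phi_i$. For near pairs, (2) gives $\phi_i(x)+\phi_j(y)\le|x-y|^2$. For far pairs, $\phi_i(x)+\phi_j(y)\le c_{ij}$ and $W_2(N_i,N_j)-\Lambda\ge(1-\varepsilon)\sqrt{c_{ij}}$.

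Attach labels to an optimal coupling. Let $t_{ij}$ be the probability of a pair and $e_{ij}^2$ its conditional cost. For far pairs, (7) gives
$$(1-\varepsilon)\sqrt{t_{ij}c_{ij}}\le\sqrt{t_{ij}}\,e_{ij}+\delta/k.$$
Minkowski's inequality over the at most $k^2$ pairs gives $J\le(W+\delta)^2/(1-\varepsilon)^2$.

*Lower bound.* Let $\mathcal T$ be the optimal transport cost between the labelled versions of $H\mu$ and $H\nu$, for the cost $\min(|x-y|^2,c_{ij})$. In an optimal plan, take for each pair the part where $|x-y|^2>c_{ij}$, and recouple its marginals optimally for the quadratic cost. Since $W_2(N_i^\eta,N_j^\eta)\le W_2(N_i,N_j)$, (7) and Minkowski's inequality give $W_2(H\mu,H\nu)\le\sqrt{\mathcal T}+\delta$.

Kantorovich duality provides continuous functions with $|\Phi_i|\le\bar c$ and
$$\Phi_i(x)+\Phi_j(y)\le\min(|x-y|^2,c_{ij}),\qquad\sum_iw_i\int\Phi_i\,dN_i^\eta=\mathcal T.$$
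Put $\theta=1/(1+\varepsilon)$, $a_i=\theta\sup\Phi_i$, and
$$u_i(z)=\max\Big(a_i-B,\ \theta\sup_x[\Phi_i(x)-2|x-z|^2]\Big).$$
Then $a_i+a_j\le c_{ij}$ and $u_i\le a_i$. Consider a near pair. If either maximum equals its first entry, then $u_i+u_j\le c_{ij}-B\le0$. Otherwise $u_i+u_j\le0$ because $|x-y|^2\le2|x-z|^2+2|y-z|^2$. So $u$ takes values in $\mathcal K_a$.

Choose $\alpha_i=-\tau\log\int e^{-\phi_i/\tau}dN_i\in[a_i-B,a_i]$, so that $J=\sum_iw_i\alpha_i$. By (F1),
$$\phi_i\ge HQ_2u_i,\qquad\alpha_i\ge\int Q_{2/\varepsilon}\phi_i\,dN_i.$$
Translation invariance gives $Q_cHg\ge HQ_cg$. Also $Q_{2/\varepsilon}Q_2u_i=Q_{2\theta}u_i\ge\theta\Phi_i$. Therefore $\alpha_i\ge\theta\int\Phi_i\,dN_i^\eta$, and $J\ge\theta\mathcal T$. ∎

### B.2 Evaluating the certificate

Let $(a,\alpha)$ lie within distance $1$ of $\mathcal D$. The set $\mathcal K_a$ still contains $a-B\mathbf 1$, and $|F|\le e^A$. The function $J$ is jointly concave, and the constraints are linear in $(a,u)$. So $F$ is concave on this neighbourhood.

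**A contraction.** Let $\mathbb E_{i,z}$ be expectation under the Gaussian posterior of $X\sim N_i$ given $X+\sqrt\eta G=z$. Define

$$y_i[u](z)=s\log\Big(w_ie^{\alpha_i/\tau}N_i^\eta(z)\,\mathbb E_{i,z}\big[(He^{-u_i/s})(X)^{\beta-1}\big]\Big), \tag{8}$$

$$\Pi(y)=\operatorname*{argmin}_{v\in\mathcal K_a}\sum_ie^{(y_i-v_i)/s}.$$

The derivative of $J$ at $u$ in the direction $v$ is $\sum_i\int e^{(y_i[u]-u_i)/s}v_i\,dz$. A fixed point of $u\mapsto\Pi(y[u])$ thus satisfies the first-order condition pointwise, and it maximises $J$ by concavity.

By (8), the map $u\mapsto y[u]$ is $(1-\beta)$-Lipschitz in the supremum norm. We claim that $\Pi$ is $1$-Lipschitz in that norm.

Change the signs of the coordinates in $\mathcal J$. The constraints become box and order constraints, and the objective becomes $\sum_i\chi_i(v_i-y_i)$ with each $\chi_i$ strictly convex. Let $v=\Pi(y)$, $v'=\Pi(y')$, $t=\|y-y'\|_\infty$ and $e=(v'-v-t)_+$. Both $v+e=\max(v,v'-t)$ and $v'-e=\min(v',v+t)$ are feasible. Where $e_i>0$, we have $(v'_i-y'_i)-(v_i-y_i)\ge e_i$. By convexity, replacing $(v,v')$ with $(v+e,v'-e)$ does not increase the sum of the two objectives. Uniqueness of the minimisers forces $e=0$. Exchanging the roles of $y$ and $y'$ proves the claim.

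Hence the iterates $u^h$ started at $a-B\mathbf 1$ are within $(1-\beta)^hB$ of a maximiser.

Computing $\Pi(y)$ is a separable convex problem under box and order constraints. Minimum cuts and bisection solve it to coordinatewise accuracy $\xi$ in $n^C\log((\bar c+B)/\xi)$ operations (Hochbaum & Queyranne, 2003).

**Nested sampling.** To estimate $u^h(z)$, draw $M$ posterior points $X$ for each label, and $M$ points $X+\sqrt\eta G$ for each of those. Estimate $u^{h-1}$ recursively at these points. Replace both expectations in (8) by sample means, and apply $\Pi$ to accuracy $\xi$.

The sampled points do not depend on the values returned. Consider the sample means formed with the exact integrands. Each such integrand has a ratio of maximum to minimum at most $e^{B/s}$. By Hoeffding's inequality, each mean has relative error at most $\xi$, except with probability $2\exp(-2M\xi^2e^{-2B/s})$. There are at most $(2nM^2)^{h+1}$ means.

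The empirical version of (8) is also $(1-\beta)$-Lipschitz. So, when all the means are accurate, the largest error at depth $h$ satisfies
$$\mathrm{err}_h\le(1-\beta)\,\mathrm{err}_{h-1}+C\xi,\qquad\text{hence}\qquad\mathrm{err}_h\le C\xi/\beta.$$

We have $B/s\le A$ and $1/\beta\le A$. Any accuracy and failure probability of the form $e^{-A}$ is therefore reached with $h$ and $\log M$ at most $(\kappa\ell/\varepsilon)^C$. One more two-level sample mean estimates $J(\alpha,u^h)$. Thus $F$ can be evaluated to this accuracy in $d^C\exp((\kappa\ell/\varepsilon)^C)$ operations.

### B.3 Maximising over the labels

We use the gradient estimator of Flaxman et al. (2005). Let $M_0=e^A$ bound $|F|$ on the unit neighbourhood of $\mathcal D$. By concavity, $F$ is $4M_0$-Lipschitz on the half-unit neighbourhood. Its average over balls of radius $\varrho\le\frac12$ has gradient $(2n/\varrho)\mathbb E[F(\cdot+\varrho U)U]$, where $U$ is uniform on the unit sphere.

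Replace $F$ by its estimate, clipped to $[-M_0,M_0]$ and with mean absolute error $\xi$. After $T$ steps of projected stochastic gradient ascent, the average iterate has expected optimality gap at most
$$8M_0\varrho+\operatorname{diam}(\mathcal D)\,\frac{2n}{\varrho}\Big(\frac{M_0}{\sqrt T}+\xi\Big).$$
The projections are convex quadratic programmes, which the ellipsoid method solves to negligible error. Suitable values of $1/\varrho$, $1/\xi$ and $T$, all at most $e^A$, make the gap at most $\delta^2/1000$. Markov's inequality and a final evaluation give $\widehat J$ with $|\widehat J-J^*|\le\delta^2$, with probability at least $99/100$.

Return $\widehat W=\big((1-\varepsilon)\widehat J_+^{1/2}-2\delta\big)_+$. Lemma 2 and Theorem 3 give $(1-3\varepsilon)W-5\delta\le\widehat W\le W$. Rescaling $\varepsilon$ and $\delta$ proves Theorem 2. ∎

## C PROOF OF THEOREM 4 (UNIFORM LINEARISATION)

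We may assume $W>0$. Write $p=\gamma_\Sigma g_1$ and $q=\gamma_{\Sigma'}g_2$. Both $g_1$ and $g_2$ are positive combinations of exponentials whose exponents have norm at most $R$. So $-\nabla^2\log p\succeq-R^2\mathrm{Id}$, and (F4) holds with $K=R^2$. By (F3) and a linear change of variables, $\mu$ has Poincaré constant $C_P\le\kappa e^{4R^2}$.

**Step 1 (the scales are close).** For a unit vector $v$, put $\sigma_v^2=v^\top\Sigma v$, and define $\sigma'_v$ similarly. Every quantile of the projection of $\mu$ on $v$ is within $R$ of the corresponding quantile of $N(0,\sigma_v^2)$. The same holds for $\nu$ with $\sigma'_v$. Hence, for $G\sim N(0,1)$,
$$W^2\ge\mathbb E\big(|\sigma_v-\sigma'_v||G|-2R\big)_+^2\ge\Pr\big(|\sigma_v-\sigma'_v||G|\ge3R\big).$$
For any fixed $C'$, a bound $W\le1/\Gamma$ with suitable $\Gamma$ therefore forces $\|\Sigma-\Sigma'\|_{\mathrm{op}}\le(2\kappa R)^{-C'}$.

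For random vectors, $\|\mathbb EUV^\top\|_F\le(\mathbb E|U|^2)^{1/2}\|\mathbb EVV^\top\|_{\mathrm{op}}^{1/2}$. Apply this to $XX^\top-YY^\top=(X-Y)X^\top+Y(X-Y)^\top$, for a centred optimal coupling. We get

$$\|\operatorname{Cov}\mu-\operatorname{Cov}\nu\|_F\le\big(\|\operatorname{Cov}\mu\|_{\mathrm{op}}^{1/2}+\|\operatorname{Cov}\nu\|_{\mathrm{op}}^{1/2}\big)W. \tag{9}$$

The matrix $\operatorname{Cov}P-\operatorname{Cov}P'$ has trace norm at most $2R^2$. Consequently
$$\|\Sigma-\Sigma'\|_F^2\le2\sqrt{\kappa+R^2}\,W\|\Sigma-\Sigma'\|_F+2R^2\|\Sigma-\Sigma'\|_{\mathrm{op}}.$$
So $W\le1/\Gamma$ implies $\|\Sigma-\Sigma'\|_F\le2^{-96}/\kappa$. This gives the first assertion.

**Step 2 (the likelihood ratio is close to one).** We prove

$$\|f\|_{L^4(\mu)}\le\Gamma W^{9/10}. \tag{10}$$

The map $\Sigma^{-1/2}$ preserves the left side and increases neither $W$ nor $R$. For this step we may therefore take $\Sigma=\mathrm{Id}$ and $\Sigma'=\mathrm{Id}+E$, with $\|E\|_F\le2^{-96}$. Put $g=(q-p)/\gamma$, and take norms with respect to $\gamma$.

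For $\rho\le1$, the operator $T_\rho$ maps the relative density of $X$ to that of $\rho X+\sqrt{1-\rho^2}\,G$. Let $\lambda=2^{47}$. Then $T_{1/\lambda}$ maps the relative density of $N(\lambda\theta,\mathrm{Id}+\lambda^2E)$ to that of $N(\theta,\mathrm{Id}+E)$. For $|\theta|\le R$, the former has squared $L^2$ norm
$$\det(\mathrm{Id}-\lambda^4E^2)^{-1/2}\exp\big(\lambda^2\theta^\top(\mathrm{Id}-\lambda^2E)^{-1}\theta\big)\le\Gamma.$$
The same holds with $E=0$. Thus $\|T_\lambda g\|_2\le\Gamma_1$ for some $\Gamma_1\in[1,\Gamma]$.

Put $b_j=\|T_{2^j}g\|_2/\Gamma_1$. This sequence is log-convex and $b_{47}\le1$. So $b_j\le b_{-1}^{(47-j)/48}$ for $-1\le j\le47$.

Comparing translated Gaussians along an optimal coupling gives $\|T_{1/2}g\|_1\le W$. By Hölder's inequality and (F2),
$$\|T_{1/2}g\|_2\le\|T_{1/2}g\|_1^{1/3}\|T_{1/2}g\|_4^{2/3}\le W^{1/3}\|g\|_2^{2/3}.$$
Hence $b_{-1}\le W^{1/3}b_{-1}^{47/72}$. It follows that $b_{-1}\le W^{24/25}$ and $b_2\le W^{9/10}$. By (F2) again, $\|g\|_8\le\|T_4g\|_2\le\Gamma_1W^{9/10}$.

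Jensen's inequality gives $\int g_1^{-6}d\gamma\le e^{21R^2}$. Since $\int f^4d\mu=\int g^4g_1^{-3}d\gamma$, Cauchy–Schwarz proves (10).

**Step 3 (the potential).** Return to the original coordinates, and take norms with respect to $\mu$. Put $u=\mathcal L^{-1}f=\int_0^\infty P_tf\,dt$, so that $S=\|\nabla u\|_2$.

The operator $g\mapsto P_tg-\int g\,d\mu$ has norm at most $e^{-t/C_P}$ on $L^2$ and at most $2$ on $L^\infty$. Interpolation gives $\|P_tf\|_4\le2e^{-t/(2C_P)}\|f\|_4$. By (F4), $\|\nabla P_tf\|_4\le(R^2+1/t)^{1/2}\|P_{t/2}f\|_4$. Integrating in $t$ gives
$$\|u\|_4+\|\nabla u\|_4\le\Gamma W^{9/10}.$$

**Step 4 (upper bound on $W$).** The curve $(1+tf)\mu$ has velocity $\nabla u/(1+tf)$. By (F5),

$$W\le\int_0^1\Big(\int\frac{|\nabla u|^2}{1+tf}\,d\mu\Big)^{1/2}dt. \tag{11}$$

Since $1+tf\ge1-t$, we have $(1+tf)^{-1}\le1+|f|/(1-t)$. Therefore
$$W\le S+2\|\nabla u\|_4\|f\|_2^{1/2}\le S+\Gamma W^{27/20}.$$

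**Step 5 (lower bound on $W$).** If $|w|\le\vartheta$, Taylor's formula gives
$$\log P_te^w\le P_tw+\tfrac12e^{2\vartheta}\big(P_t(w^2)-(P_tw)^2\big).$$
The last bracket has $\mu$-integral $\|w\|_2^2-\|P_tw\|_2^2\le2t\|\nabla w\|_2^2$. Integrating the second inequality of (F4) over an optimal coupling gives
$$c_tW^2\ge\langle P_tf,w\rangle-te^{2\vartheta}\|\nabla w\|_2^2.$$

Let $\bar u$ be $u$ clipped to $[-2t\vartheta,2t\vartheta]$, and take $w=\bar u/(2t)$. Then $\|\nabla\bar u\|_2\le S$ and $|u-\bar u|\le u^2/(2t\vartheta)$. The spectral theorem gives $\langle P_tf,u\rangle\ge S^2-t\|f\|_2^2$. Multiplying the last display by $4t$, we obtain
$$(2-e^{2\vartheta})S^2\le(1+2R^2t)W^2+2t\|f\|_2^2+\frac{\|f\|_2\|u\|_4^2}{t\vartheta}.$$
Choose $t=W^{2/5}$ and $\vartheta=W^{1/10}$. The last two terms are at most $\Gamma W^{11/5}$. Hence $S\le W+\Gamma W^{11/10}$ when $W\le1/\Gamma$. ∎

## D ESTIMATING THE LINEARISED DISTANCE

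### D.1 Proof of Lemma 1

Under $\gamma\otimes\gamma$, the variables $U=(X+Y)/\sqrt2$ and $G=(Y-X)/\sqrt2$ are independent standard Gaussians, and $\sqrt2Y=U+G$. By Jensen's inequality, $b\ge1$ and $\mathbb E\,\omega(x+G)\in[\omega(x)/b,\,b\,\omega(x)]$. So for every $\Psi\ge0$,

$$b^{-1}\int\Psi\omega\,d\gamma\le\mathbb E\big[\Psi(U)\,\omega(\sqrt2Y)\big]\le b\int\Psi\omega\,d\gamma. \tag{12}$$

The space $V$ is translation invariant. Hence $g_y(x):=g((x+y)/\sqrt2)$ belongs to $V'$ for each $y$.

**(a)** A coordinate derivative $\partial=\partial_l$ preserves $V'$, and its eigenvalues are real with modulus at most $\rho$. Choose an orthonormal basis in which its matrix $a_{ij}=\langle e_i,\partial e_j\rangle$ is upper triangular.

The Gaussian adjoint $\partial^*=x_l-\partial$ satisfies $\|\partial^*\phi\|^2=\|\partial\phi\|^2+\|\phi\|^2$. By Bessel's inequality,
$$\sum_ja_{ij}^2\le\|\partial^*e_i\|^2=1+\sum_ja_{ji}^2.$$
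Summing over $i\le m$ and using triangularity gives $\sum_{i\le m<j}a_{ij}^2\le m$. So each row of the off-diagonal part has squared norm at most $n$. Consequently, for $\phi\in V'$,

$$\|\partial_l\phi\|_{L^2(\gamma)}\le(\rho+n)\|\phi\|_{L^2(\gamma)}. \tag{13}$$

Apply (13) to each $g_y$, integrate against $\omega(\sqrt2y)\gamma(dy)$, and use (12) on both sides. This proves (a).

**(b)** Put $h(y)=Z^{-1}\omega(\sqrt2y)\|g_y\|_{L^2(\gamma)}^2$. By (12), $\int h\,d\gamma\le b$.

Let $\mathcal E=\{\omega(U)\le t\,\omega(\sqrt2Y)\}$. Under $\mathbb Q$, the variable $G$ is still standard Gaussian and independent of $U$. Markov's inequality gives $\mathbb Q(\mathcal E^c)\le b/t$.

By Cauchy–Schwarz, $g_y(x)^2\le K(x)\|g_y\|^2$. So on $\mathcal E$, the density of $\mathbb Q$ with respect to $\gamma\otimes\gamma$ is at most $tK(x)h(y)$.

Let $\mathcal B=\{h>t^2K\}$. Then $\int_{\mathcal B}K\,d\gamma\le b/t^2$, and
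$$\mathbb Q(X\in\mathcal B)\le\frac bt+t\cdot\frac b{t^2}\cdot b\le\frac{2b^2}t.$$
The measure $\mathbb Q$ is symmetric in $X$ and $Y$, so the same bound holds for $\mathbb Q(Y\in\mathcal B)$. On $\mathcal E\cap\{Y\notin\mathcal B\}$, the density is at most $t^3K(x)K(y)$. This proves (b). ∎

**Sampling from the proposal.** The function $K$ is a quadratic form in the explicit basis of $V'$, whose matrix is the inverse Gram matrix. The mass that $K\gamma/n$ gives to a box is therefore a sum of $n^2$ products of one-dimensional Gaussian integrals. These are computable in our cost model.

Since $x_l=\partial_l+\partial_l^*$,

$$\|x_l\phi\|_{L^2(\gamma)}\le2\|\partial_l\phi\|_{L^2(\gamma)}+\|\phi\|_{L^2(\gamma)}. \tag{14}$$

By (13) and (14), each coordinate has second moment at most $C(\rho+n)^2$ under $K\gamma/n$. Each partial derivative of this density has $L^1$ norm at most $C(\rho+n)$.

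Restrict the density to a large cube and average it over the cells of a fine grid. The total variation error is at most $\xi$ when the side length and the inverse mesh are suitable polynomials in $\rho,n,d,1/\xi$. Draw a cell by successive bisection with exact box probabilities, then draw a uniform point in it. This has polynomial cost.

### D.2 Proof of Theorem 5

Let $\mathsf P$ denote quantities at most $\Gamma(kd)^C$. Unmarked norms are in $L^2(\mu)$.

**Step 1 (a translation-invariant numerator).** Write $\gamma_{\Sigma'}/\gamma_\Sigma=e^Q$ with $Q$ quadratic. Then
$$\nabla f=e^Q\,\mathbf v/g_1^2,\qquad\mathbf v=g_1g_2\nabla Q+g_1\nabla g_2-g_2\nabla g_1.$$
Differentiating once more gives
$$\psi:=\mathcal Lf=e^Qg/g_1^3,\qquad g=\mathbf v\cdot\nabla g_1-g_1\big(\nabla\cdot\mathbf v-\Sigma'^{-1}x\cdot\mathbf v\big).$$
The function $g$ is a sum of at most $k^3$ exponentials, each multiplied by a polynomial of degree at most two. Every exponent is a sum of two exponents of $g_1$ and one of $g_2$.

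Define $\Omega$ by $\Omega^{-1}=2\Sigma'^{-1}-\Sigma^{-1}$. The hypothesis on $\Sigma-\Sigma'$ puts its spectrum in $[\frac12,2\kappa]$. For an explicit constant $c>0$,

$$\psi^2p=g^2\omega\,\gamma_\Omega,\qquad\omega=c\,g_1^{-5}. \tag{15}$$

Both $f$ and $\psi$ lie in $L^2(\mu)$. The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, so $f$ is in its domain. Hence $\psi$ has mean zero and
$$S^2=\langle\psi,\mathcal L^{-3}\psi\rangle.$$
If $\psi=0$, the estimator below is identically zero. Assume from now on that $\psi\ne0$.

In the coordinates $\Omega^{-1/2}x$, the exponents $\vartheta_i$ of $g_1$ have norm at most $\sqrt{2\kappa}R$. The ratio $g_1(x+G)/g_1(x)$ is a convex combination of the variables $e^{\langle\vartheta_i,G\rangle}$. Apply Jensen's inequality to the powers $\pm5$. It shows that Lemma 1 applies with
$$b=e^{25\kappa R^2},\qquad\rho=3\sqrt{2\kappa}R,\qquad n\le k^3\tbinom{d+2}2.$$

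**Step 2 (additive accuracy suffices).** Put $\Phi=g\sqrt\omega$, so that $\psi=\Phi\sqrt{\gamma_\Omega/p}$. We have $|\nabla\log\omega|\le5R$. Lemma 1(a) and (14) therefore give
$$\int\big(|\nabla\Phi|^2+|x|^2\Phi^2\big)d\gamma_\Omega\le\mathsf P\|\psi\|^2.$$
Since $|\nabla\log(\gamma_\Omega/p)|\le3|x|+R$, it follows that $\|\nabla\psi\|^2\le\mathsf P\|\psi\|^2$. Jensen's inequality for the spectral measure of $\psi$ gives

$$S^2\ge\|\psi\|^2\big(\|\nabla\psi\|^2/\|\psi\|^2\big)^{-3}\ge\|\psi\|^2/\mathsf P. \tag{16}$$

So it suffices to estimate $S^2$ to additive error $\xi\|\psi\|^2$, where $\xi=\varepsilon/\mathsf P$.

**Step 3 (an exactly reversible chain).** Fix $0<\eta\le1/(2R^2)$. From a point $x$, draw $Z=x+\sqrt\eta G$. Then draw the next point from the posterior of $X\sim\mu$ given $X+\sqrt\eta G=Z$. This posterior is an explicit mixture of at most $k$ Gaussians.

The transition operator $T$ is self-adjoint on $L^2(\mu)$ with $0\le T\le\mathrm{Id}$. Put $\mathcal L_\eta=(\mathrm{Id}-T)/\eta$ and
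$$\mathcal E_\eta(\phi)=\langle\phi,\mathcal L_\eta\phi\rangle=\eta^{-1}\mathbb E\operatorname{Var}(\phi(X)\mid Z).$$

Let $\chi=(1-\eta R^2)^{-1}$. The posterior is $(\chi\eta)^{-1}$-strongly log-concave, so by the Brascamp–Lieb inequality its Poincaré constant is at most $\chi\eta$. This gives $\mathcal E_\eta(\phi)\le\chi\|\nabla\phi\|^2$.

It also bounds the posterior covariance by $\chi\eta\,\mathrm{Id}$. Since $\nabla_z\mathbb E[\phi\mid Z=z]=\eta^{-1}\operatorname{Cov}(\phi,X\mid Z=z)$, Cauchy–Schwarz and Jensen's inequality give $\|\nabla T\phi\|^2\le\chi\mathcal E_\eta(\phi)$.

For $v$ of mean zero, write $\|v\|_{-1}^2=\langle v,\mathcal L^{-1}v\rangle\le C_P\|v\|^2$. Then
$$\langle v,\phi\rangle=\langle v,T\phi\rangle+\langle v,(\mathrm{Id}-T)\phi\rangle\le\big(\sqrt\chi\,\|v\|_{-1}+\sqrt\eta\,\|v\|\big)\sqrt{\mathcal E_\eta(\phi)}.$$
Taking $\phi=v$ shows that $\mathcal L_\eta$ has spectral gap at least $1/\Gamma$. Taking the supremum over $\phi$, and using $\mathcal E_\eta(\phi)\le\chi\|\nabla\phi\|^2$ for the other direction, gives
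$$\chi^{-1/2}\|v\|_{-1}\le\langle v,\mathcal L_\eta^{-1}v\rangle^{1/2}\le\sqrt\chi\,\|v\|_{-1}+\sqrt\eta\,\|v\|.$$
Thus, on functions of mean zero,
$$\|\mathcal L_\eta^{-1}-\mathcal L^{-1}\|\le\Gamma\sqrt\eta,\qquad\|T\|\le1-\eta/\Gamma.$$
Expand $\mathcal L_\eta^{-3}$ in powers of $T$. For suitable $1/\eta$ and $N$, both at most $\Gamma\xi^{-C}$, we obtain

$$\Big|S^2-\eta^3\sum_{m=0}^N\tbinom{m+2}2\langle\psi,T^m\psi\rangle\Big|\le\tfrac12\xi\|\psi\|^2. \tag{17}$$

**Step 4 (importance sampling).** Draw $(X,Y)\sim\mathbb P$, and run the chain from $U_0=\Omega^{1/2}(X+Y)/\sqrt2$. Put
$$\Theta_m=\frac{n^2}{K(X)K(Y)}\,\frac{p(U_0)}{\gamma_\Omega(U_0)}\,\psi(U_0)\psi(U_m).$$
This quantity is computable, and its mean is $\langle\psi,T^m\psi\rangle$.

The analytic function $\psi$ is nonzero almost everywhere. By (15),
$$\Theta_m=\|\psi\|^2\,\frac{d\mathbb Q}{d\mathbb P}\,\frac{\psi(U_m)}{\psi(U_0)}.$$
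Under $\mathbb Q$, the point $U_0$ has law $\psi^2\mu/\|\psi\|^2$. Since $\mu$ is invariant for the chain,
$$\mathbb E_{\mathbb Q}\big[(\psi(U_m)/\psi(U_0))^2\big]=\|\psi\|^{-2}\int T^m(\psi^2)\,d\mu=1.$$

Split $\Theta_m$ according to whether $d\mathbb Q/d\mathbb P\le n^2t^3$. The first part has second moment at most $n^2t^3\|\psi\|^4$. By Lemma 1(b) and Cauchy–Schwarz, the second has $L^1$ norm at most $\sqrt{3b^2/t}\,\|\psi\|^2$. The average of $M$ independent copies therefore has mean absolute error at most
$$\|\psi\|^2\Big(\sqrt{n^2t^3/M}+2\sqrt{3b^2/t}\Big).$$

Choose $t$ and then $M$, both at most $\Gamma(kd/\varepsilon)^C$, so that the sum in (17) is estimated with mean absolute error at most $\xi\|\psi\|^2/400$. Sample each of the $2M$ proposals to total variation accuracy $1/(400M)$. By Markov's inequality, (16) and (17), the estimate is within $\varepsilon S^2$ of $S^2$ with probability at least $99/100$. Return the square root of its positive part. ∎

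## E PROOF OF THEOREM 1

We check each exit of Algorithm 1.

**Line 1.** The triangle inequality gives $|W-\mathfrak B|\le2R$. If $\mathfrak B\ge4R/\varepsilon$, then $(1-\varepsilon)W\le\mathfrak B-2R\le W$.

**Line 2.** Otherwise, (9) applied to the two kernels gives $\|\Sigma-\Sigma'\|_F\le2\sqrt\kappa\,\mathfrak B$. So the subsampled mixtures satisfy Assumption 2 with $D=10\sqrt\kappa R/\varepsilon$.

Let $\widehat\mu$ be the subsampled version of $\mu$, and write $N_\theta=N(\theta,\Sigma)$. By independence and Jensen's inequality,
$$\mathbb E\chi^2(\widehat\mu\|\mu)\le\frac1{k_0}\iint\Big(\int\frac{N_\theta^2}{N_{\theta'}}\Big)P(d\theta)P(d\theta')\le\frac{e^{4R^2}}{k_0}.$$
Inequality (11), with $1+tf\ge1-t$, gives $W_2^2(\widehat\mu,\mu)\le4C_P\chi^2(\widehat\mu\|\mu)$. The same holds for $\nu$. So, with probability at least $99/100$, subsampling changes the distance by at most $\delta$.

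For the subsampled mixtures, $\ell\le(\kappa R/\varepsilon)^C$. Theorem 2 therefore costs $d^C\exp((\kappa R/\varepsilon)^C)$ operations. When both random steps succeed,
$$(1-\varepsilon)W-3\delta\le W'\le W.$$

**Line 3.** If $W'\ge w_0/4$, then $3\delta=\varepsilon w_0/4\le\varepsilon W$. Hence $(1-2\varepsilon)W\le W'\le W$.

**Line 4.** Otherwise $(1-\varepsilon)W<(1+\varepsilon)w_0/4$, so $W<w_0\le1/\Gamma_0$. Theorem 4 gives $|S-W|\le\varepsilon W$ and verifies the hypothesis of Theorem 5. When that estimator succeeds,
$$(1-4\varepsilon)W\le\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2W\le\frac{\widehat S}{(1+\varepsilon)^2}\le W.$$

The total failure probability is at most $3/100$, and the total cost is at most $\exp((\kappa R/\varepsilon)^C)(kd)^C$. Running the algorithm with $\varepsilon/4$ proves Theorem 1. ∎
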